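# Pessimism from Regression Alone: Rate-Optimal Offline Reinforcement Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free transitions provably help offline reinforcement learning (RL) in linear MDPs, where pessimism has a closed form. For nonlinear function classes, the model-free methods that attain the optimal rate under partial coverage search over policies or solve nonconvex min-max problems. We show that least-squares regression is enough. Given a reward class $\mathcal R$ and a class $\mathcal G$ that approximates Bellman backups, our algorithm makes polynomially many regression calls and competes with every policy that the data cover. Its error is of order $\sqrt{C_0\log|\mathcal R|/N_0}+\sqrt{C_1\log(|\mathcal R||\mathcal G|)/N_1}$, up to horizon and logarithmic factors. Here $N_0$ counts reward labels, $N_1$ counts unlabeled transitions, and $C_0,C_1$ are single-policy coverage coefficients. The classes need not be convex or have small eluder dimension, and the result covers low-rank MDPs with unknown features. We also show that the ability to fit well-specified data does not suffice, unless DNF formulas can be learned efficiently.

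## 1 Introduction

Logged transitions are often plentiful, while reward labels are costly. Hu et al. (2023) asked how the former can compensate for a shortage of the latter. Their Provable Data Sharing (PDS) algorithm fits a reward, lowers it according to its uncertainty, and runs pessimistic value iteration. In a linear MDP, its error separates into a reward term and a dynamics term, and unlabeled data reduce the second.

In practice, rewards and values are fitted by nonlinear regression. The theory for that setting has two branches. Fitted value iteration and its pessimistic variants need only regression, but their guarantees require data that cover all policies, or classes with small pointwise uncertainty (Chen & Jiang, 2019; Di et al., 2024). Bellman-consistent pessimism needs only one good policy to be covered, but it optimizes jointly over policies and version spaces (Xie et al., 2021). This leaves the following question:

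<p align="center"><i>Can regression alone deliver the optimal rate of pessimistic offline RL, in both labeled and unlabeled data?</i></p>

We answer it affirmatively under the closure assumption used in earlier regression-based work. Our algorithm, Regression-based Data Sharing (RDS), returns a policy $\hat\pi$ such that, for every covered policy $\pi$,

$$
J(\pi)-J(\hat\pi)=\widetilde O\left(\frac1{1-\gamma}\sqrt{\frac{C_0\log|\mathcal R|}{N_0}}+\frac1{(1-\gamma)^2}\sqrt{\frac{C_1\log(|\mathcal R||\mathcal G|)}{N_1}}\right).
$$

RDS uses no class of policies, density ratios or transition models. It knows neither the behavior policy nor the coverage coefficients.

The algorithm looks for weights that make the unlabeled data resemble the occupancy measure of a good policy. Such weights are optimized against the same next states to which they are applied, so they can overfit. We prevent this with an online learner whose every proposal is determined by $O(\log N_1)$ regression outputs, although it runs for polynomially many rounds. A leave-one-out construction then converts the weights into a policy without slowing the rate.

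To our knowledge, this is the first regression-oracle algorithm with the optimal rate for general function classes under single-policy concentrability.

## 2 Related Work

**Offline Data Sharing.** Yu et al. (2022) assign zero reward to unlabeled data. Hu et al. (2023) use pessimistic rewards and obtain error terms proportional to $d$ and $d^{3/2}$ in $d$-dimensional linear MDPs. Later work treats kernels (Lai et al., 2024) and pessimistic pseudo-labels (Zhu et al., 2025).

**Pessimism with Function Approximation.** Efficient algorithms are known for linear MDPs (Jin et al., 2021; Zanette et al., 2021; Neu & Okolo, 2024). For general classes, Xie et al. (2021) obtain the rate $N^{-1/2}$ by exhaustive search. Their practical variant, and that of Cheng et al. (2022), use a min-max critic and have slower rates. Zhu et al. (2023) recover $N^{-1/2}$ using a class of importance weights, a min-max critic and a no-regret policy oracle. Linear-programming methods also require a class containing a density ratio (Zhan et al., 2022; Ozdaglar et al., 2023). Uehara et al. (2022) handle low-rank MDPs by fitting the full transition model. Liu et al. (2026) show that $Q^*$-realizability and completeness for the optimality operator do not suffice under partial coverage.

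**Reductions to Regression.** Offline RL reduces to regression when all policies are covered (Chen & Jiang, 2019; Golowich et al., 2024). The closest regression-based work is Di et al. (2024). They assume the same kind of closure as we do, but their theorem requires uniform coverage.

**Techniques.** We build on the linear program of Manne (1960) and on pessimism at the initial state (Xie et al., 2021; Zanette et al., 2021). Linear optimization through weighted regression is familiar from contextual bandits (Foster et al., 2018). Dyadic prefix sums come from private continual counting (Dwork et al., 2010), and description length is a standard tool for controlling adaptivity (Dwork et al., 2015). Our policy construction adapts the forward and reverse martingale argument of Aden-Ali et al. (2023).

## 3 Preliminaries

### 3.1 MDPs and Performance Metric

The MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, a mean reward $r$ with values in $[0,1]$, and a discount $\gamma\in[0,1)$. The learner can sample from the initial distribution $d_0$. We write

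$$
x=(s,a),\qquad PV(x)=\mathbb E_{s'\sim P(\cdot|x)}V(s'),\qquad f(s,\pi)=\sum_a\pi(a|s)f(s,a).
$$

A policy $\pi$ has normalized discounted occupancy $d^\pi$ and return $J(\pi)=\mathbb E_{d_0}V^\pi=\mathbb E_{d^\pi}r/(1-\gamma)$. The notation $O(\cdot)$ hides only absolute constants.

### 3.2 Function Classes and the Regression Oracle

Let $\mathcal R$ and $\mathcal G$ be finite classes of functions from $\mathcal S\times\mathcal A$ to $[0,1]$.

**Assumption 3.1.** We have $r\in\mathcal R$. For every $V:\mathcal S\to[0,1]$, some $g\in\mathcal G$ satisfies $\|g-PV\|_\infty\le\epsilon_0$.

Closure conditions of this form appear in Wang et al. (2020) and Di et al. (2024). The condition is stronger than completeness for a restricted policy class. It does follow from completeness for all stochastic policies whenever the value class has a member $f$ that takes both values $0$ and $1$ at every state, because every $V$ is then of the form $f(\cdot,\pi)$.

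**Definition 3.2 (Regression oracle).** The oracle for $\mathcal F\in\{\mathcal R,\mathcal G\}$ receives points $x_j$, weights $\omega_j\ge0$ and labels $y_j\in\mathbb R$. It returns an $f\in\mathcal F$ that minimizes $\sum_j\omega_j(f(x_j)-y_j)^2$ up to an additive error $1/N_1$. Its output is a deterministic function of its input.

All our weights and labels are polynomially bounded. We call a procedure *efficient* if it uses $\mathrm{poly}(N_0,N_1,|\mathcal A|)$ oracle calls, function evaluations and arithmetic operations.

### 3.3 Unsupervised Data Sharing

The labeled dataset $\mathcal D_0$ consists of $N_0$ independent pairs $(x,y)$ with $x\sim\mu_0$, $y\in[0,1]$ and $\mathbb E[y|x]=r(x)$. The unlabeled dataset $\mathcal D_1$ is independent of $\mathcal D_0$. It consists of $N_1=2n\ge8$ independent pairs $(x_i,s_i')$ with $x_i\sim\mu_1$ and $s_i'\sim P(\cdot|x_i)$. Ordinary offline RL is the special case obtained by splitting one labeled dataset in two.

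**Definition 3.3 (Coverage).** A policy $\pi$ is *$(C_0,C_1)$-covered* if both of the following hold.

1. For all $\rho\in\mathcal R$, $(\mathbb E_{d^\pi}[\rho-r])^2\le C_0\,\mathbb E_{\mu_0}(\rho-r)^2$.
2. Some distribution $\nu\le C_1\mu_1$ satisfies $\mathbb E_\nu g=\mathbb E_{d^\pi}g$ for all $g\in\mathcal G$.

The single-policy concentrability coefficients $C_j=\|d^\pi/\mu_j\|_\infty$ always qualify.

## 4 Data Sharing by Regression

The natural extension of PDS replaces each prediction by its lowest plausible value. This fails for general classes, even when $\gamma=0$. Let action $0$ pay $1/2$ and action $1$ pay $1$ at each of $S$ equally likely states. For each state, add to $\mathcal R$ the alternative in which action $1$ pays $0$ at that state alone. The pointwise rule rejects action $1$ at every unseen state, so it needs $\Omega(|\mathcal R|)$ labels.

We therefore apply pessimism to whole distributions.

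### 4.1 Regression-based Data Sharing

**Restarts.** Independently for each $i$, let $z_i=s_i'$ with probability $\gamma$, and otherwise draw $z_i$ from $d_0$. Then $z_i$ follows the kernel $\bar P=\gamma P+(1-\gamma)d_0$. Since $\bar PV=P(\gamma V+(1-\gamma)\mathbb E_{d_0}V)$, Assumption 3.1 also holds for $\bar P$. Let $\hat PV\in\mathcal G$ be the oracle's fit to the pairs $(x_i,V(z_i))_{i\le2n}$, with unit weights.

For $u\in\mathbb R^{2n}$, write

$$
u[f]=\sum_iu_if(x_i),\qquad u\langle V\rangle=\sum_iu_iV(z_i).
$$

If $u$ is a distribution on states, $u\langle V\rangle$ denotes the mean of $V$. The norm $\|\cdot\|$ is Euclidean, and $\|f\|$ is the norm of $(f(x_i))_{i\le2n}$.

Split the indices into halves $B_1$ and $B_2$. For $m\le n$, let $\mathcal W_j^m$ be the set of probability vectors supported on $B_j$ with entries at most $1/m$. These vectors have norm at most $m^{-1/2}$.

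**Parameters.** Let $T$ be the power of two in $[n^2,2n^2)$. With $c_1$ a large absolute constant, set

$$
\zeta=n^{-1/2},\quad\lambda=n^{3/2},\quad\alpha=4\log\frac{4|\mathcal R|}\delta,\quad\iota=\log(2|\mathcal A|)\log\frac{2|\mathcal R||\mathcal G|}\delta,\quad\beta=c_1\sqrt\iota\,\log N_1.
$$

**A pessimistic value for weights.** Let $\hat r$ be the oracle's unit-weight fit to $\mathcal D_0$, and put $D(\rho)=\alpha^{-1}\sum_{x\in\mathcal D_0}(\rho(x)-\hat r(x))^2$. A *critic* is a distribution $p$ over pairs $(\rho,g)\in\mathcal R\times\mathcal G$. Write $\rho_p$ and $g_p$ for its mean functions, and define

$$
q_p=(1-\gamma)\rho_p+\gamma g_p,\qquad V_p(s)=\max_aq_p(s,a),\qquad b(p)=\big(\mathbb E_pD(\rho)-1\big)_+,
$$

$$
\ell(u,w,p)=u\langle V_p\rangle-\gamma\,w[g_p]+b(p),\qquad L(u,w)=\min_p\ell(u,w,p).
$$

The function $L(u,\cdot)$ is concave. We will show that $L(w,w)$ is, up to a small error, a lower bound on $(1-\gamma)^2$ times the return of a policy built from $w$.

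Let $\ell^\pi\le\ell$ denote the same expression with $q_p(\cdot,\pi)$ in place of $V_p$. All our optimization problems are instances of the following one.

**Lemma 4.1 (Solver).** Let $u$ be a distribution on at most $n$ states, and let $\mathcal W$ be either $\mathcal W_2^m$ or a single point of it. Let $h(w)=w[\theta]-\frac{\lambda'}2\|w\|^2$, and suppose $t,\lambda',\|\theta\|_\infty\in[0,2n^2]$. An efficient deterministic procedure returns $\bar w\in\mathcal W$, a critic $\bar p$ of polynomial support, and a policy $\bar\pi$ on the support of $u$, such that

$$
\max_{w\in\mathcal W}\big\{t\,\ell(u,w,\bar p)+h(w)\big\}\le\min_pt\,\ell^{\bar\pi}(u,\bar w,p)+h(\bar w)+\zeta.\tag{1}
$$

In particular, $(\bar w,\bar p)$ is a $\zeta$-saddle point of $t\ell+h$. Besides its input, the procedure reads only $\mathcal D_0$ and the points $x_i$.

*Proof.* See Appendix B.2. ∎

**A learner with short descriptions.** Let $\mathcal V$ be the convex hull of all functions $V_p$ and $1-V_p$. For a concave function $F$, the procedure $\mathrm{Learn}(\mathcal W_j^m,F)$ runs for $T$ rounds. In round $t$ it proposes $w_t\in\mathcal W_j^m$ and then receives a reply $V_t\in\mathcal V$.

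To form $w_t$, it cuts $\{1,\dots,t-1\}$ into consecutive blocks $I$, longest first, whose lengths are the powers of two in the binary expansion of $t-1$. It performs one regression for each block:

$$
\theta_{t-1}=\sum_I|I|\,\hat PV_I,\qquad V_I=\frac1{|I|}\sum_{\tau\in I}V_\tau.
$$

It then proposes a $\zeta$-maximizer of

$$
\Psi_t(w;\theta_{t-1}),\qquad\text{where}\quad\Psi_t(w;\theta)=tF(w)+w[\theta]-\tfrac\lambda2\|w\|^2.
$$

For $F=0$ this is a Euclidean projection. For $F=L(v,\cdot)$ we use Lemma 4.1. The past enters $w_t$ only through its *description*, which consists of $t$ and at most $\log_2T$ members of $\mathcal G$.

**Lemma 4.2 (Regret).** Suppose $\|\hat PV-\bar PV\|\le\kappa$ for all $V\in\mathcal V$. Then for all replies and all $w\in\mathcal W_j^m$,

$$
\frac1T\sum_t\big(F(w)+w[\bar PV_t]\big)\le\frac1T\sum_t\big(F(w_t)+w_t[\bar PV_t]\big)+4\zeta+\frac{2\kappa\log_2T}{\sqrt m}.
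$$

*Proof.* See Appendix B.2. ∎

**From weights to a policy.** Draw independent uniform variables $U_i\in[0,1]$ and a uniformly random ordering of $B_2$. Given $w\in\mathcal W_2^m$, keep the indices $i\in B_2$ with $U_i\le mw_i$, and list them in that order as $i_1,\dots,i_M$. Let $Z_t$ be the multiset $\{z_{i_1},\dots,z_{i_t}\}$.

For a multiset $Z$ of states, let $\pi_Z$ be the policy returned by Lemma 4.1 with $u$ uniform on $Z$, $\mathcal W=\{w\}$, $t=1$ and $h=0$. The states are passed in sorted order, so $\pi_Z$ depends only on the multiset. Define

$$
\pi_{m,w}(\cdot|s)=\frac1M\sum_{t=1}^M\pi_{Z_{t-1}+s}(\cdot|s),
$$

where $Z+s$ adds one copy of $s$ to $Z$. If $M=0$, use any policy. Sampling an action takes one call to the solver.

> **Algorithm 1: Regression-based Data Sharing (RDS)**
>
> For each power of two $m\le n$, run the outer learner $\mathrm{Learn}(\mathcal W_1^m,0)$. When it proposes $v_k$, do the following.
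>
> 1. Run a new inner learner $\mathrm{Learn}(\mathcal W_2^m,L(v_k,\cdot))$. When it proposes $w$, compute a $\zeta$-minimizer $p$ of $\ell(w,w,\cdot)$, record $(m,w)$ with value $\ell(w,w,p)$, and reply $V_p$.
> 2. Let $K_k$ be the average of the $T$ inner replies.
> 3. Let $p_k$ be the critic in a $\zeta$-saddle point of $\ell(v_k,w,p)+w[\hat PK_k]$, where $w\in\mathcal W_2^m$.
> 4. Reply $(1+V_{p_k}-K_k)/2$ to the outer learner.
>
> Select the recorded pair $(m,w)$ that maximizes its value minus $50\beta/\sqrt m$. Return $\hat\pi=\pi_{m,w}$.

The nesting is what prevents overfitting. Once the two descriptions are fixed, an inner proposal does not depend on the next states in $B_2$, which are the ones used to score it.

### 4.2 Theoretical Analysis

**Theorem 4.3 (Performance Bound for RDS).** RDS is efficient, and so is sampling an action from $\hat\pi$. Under Assumption 3.1, with probability at least $1-\delta$, the following holds for all $C_0,C_1$ and every $(C_0,C_1)$-covered policy $\pi$:

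$$
J(\pi)-J(\hat\pi)\le\frac7{1-\gamma}\sqrt{\frac{C_0\log(4|\mathcal R|/\delta)}{N_0}}+\frac{c\sqrt{C_1}\,\log N_1}{(1-\gamma)^2}\left(\sqrt{\frac\iota{N_1}}\,\log N_1+\epsilon_0\right).
$$

Here $c$ is an absolute constant.

*Proof.* See Appendix A. ∎

The label term involves neither $\mathcal G$ nor $|\mathcal A|$. The entire cost of learning the dynamics is paid with unlabeled data. In particular, we obtain a guarantee for low-rank MDPs, which Hu et al. (2023) name as a direction for future work.

**Corollary 4.4 (Unknown features).** Let $\Phi$ be a finite class of maps into the unit ball of $\mathbb R^d$. Suppose that $P(s'|x)=\langle\phi(x),\psi(s')\rangle$ and $r=\langle\phi,\theta_r\rangle$ for some unknown $\phi\in\Phi$. Suppose also that $\theta_r$ and $\sum_{s'}\psi(s')V(s')$ have norm at most $\sqrt d$ for all $V:\mathcal S\to[0,1]$. With $C_j=\|d^\pi/\mu_j\|_\infty$, RDS achieves with high probability

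$$
J(\pi)-J(\hat\pi)=\widetilde O\left(\frac1{1-\gamma}\sqrt{\frac{C_0(d+\log|\Phi|)}{N_0}}+\frac1{(1-\gamma)^2}\sqrt{\frac{C_1(d+\log|\Phi|)}{N_1}}\right).
$$

*Proof.* Let $\mathcal R=\mathcal G$ consist of the functions $\langle\phi',\theta\rangle$ clipped to $[0,1]$, where $\phi'\in\Phi$ and $\theta$ ranges over a $\delta/(N_0+N_1)$-net of the ball of radius $\sqrt d$. Then $\log|\mathcal G|=\log|\Phi|+\widetilde O(d)$ and $\epsilon_0\le1/N_1$. Replace each label $y$ by a Bernoulli$(y)$ bit. Moving $r$ to the nearest member of $\mathcal R$ changes the law of the data by at most $\delta$ in total variation, and changes each return by at most $1/(N_0(1-\gamma))$. Now apply Theorem 4.3. ∎

**How tight is the bound?** For tabular problems with $S$ states, two actions and concentrability $C\ge2$, both log-cardinalities are $\widetilde O(S)$. For large $N$, the minimax error is $\Omega(\sqrt{SC/N})$ in contextual bandits, and $\Omega(\sqrt{SC/((1-\gamma)^3N)})$ in MDPs with unknown transitions and $\gamma\ge1/2$ (Rashidinejad et al., 2021; see also Li et al., 2024). Making the bandit's contexts absorbing multiplies the first bound by $1/(1-\gamma)$ and leaves nothing to learn from transitions.

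Our label term is therefore optimal up to logarithms. The transition term is optimal up to logarithms and a factor $(1-\gamma)^{-1/2}$. Its horizon factor equals that of the exhaustive search of Xie et al. (2021).

**Would a weaker oracle suffice?** RDS calls the oracle on artificial labels. The next result shows that fitting well-specified labels is not enough. It adapts the connection between learning under covariate shift and learning DNF formulas (Kalai & Kanade, 2021).

For a class $\mathcal H$ of Boolean functions and an integer $k\ge1$, consider the problems with $\gamma=0$, $\mathcal A=\{0,1\}$, $P(\cdot|x)=d_0$ and rewards

$$
r_h(s,1)=h(s),\qquad r_h(s,0)=1-\tfrac1{2k},\qquad h\in\mathcal H.
$$

Assumption 3.1 holds with $\mathcal G$ a grid of constant functions.

**Proposition 4.5.** Suppose a learner achieves $J(\pi_b)-J(\hat\pi)\le\epsilon$ with probability $1-\delta$ on every such problem, whenever $\mu_0=\mu_1=d^{\pi_b}$ for a deterministic policy $\pi_b$. Then one run of it learns any intersection of $k$ members of $\mathcal H$, under any distribution, to error $2k\epsilon$ with probability $1-k\delta$.

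*Proof.* Let $f=h_1\wedge\dots\wedge h_k$ and $\pi_b=f$. Convert an example $(s,f(s))$ into action $f(s)$, with reward $1$ if $f(s)=1$ and $1-1/(2k)$ otherwise. Further examples supply initial and next states.

These data have the correct law for every $r_{h_j}$ at once. With probability $1-k\delta$, the guarantee therefore holds for all $j$, and hence for the averaged reward. Under that reward, action $1$ pays $1$ where $f=1$ and at most $1-1/k$ elsewhere. Every deviation from $f$ thus costs at least $1/(2k)$, so $\hat\pi$ disagrees with $f$ with probability at most $2k\epsilon$. ∎

Take $\mathcal H$ to be the class of clauses. Labels in $[0,1]$ with mean $h(s)$ are noiseless, so well-specified regression is solved by eliminating literals. Yet a polynomial-time offline learner would learn CNF formulas, and hence DNF formulas. This is impossible under the random $K$-SAT assumption of Daniely & Shalev-Shwartz (2016).

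## 5 Conclusion

Under closure of Bellman backups, pessimistic offline RL reduces to least-squares regression with the optimal dependence on sample size, coverage and class size, up to logarithms. Reward labels pay only for learning the reward.

Several limitations remain. The polynomial running time has high degree, and the returned policy calls the oracle when it acts. Our coverage condition for transitions is not implied by the feature coverage used for linear MDPs. We do not know whether the same rate is efficiently attainable under completeness for a restricted policy class, or whether the second horizon factor can be improved.

## Appendix A. Proof of Theorem 4.3

RDS makes $O(T^2\log^2n)$ calls to the solver and to $\hat P$, so it is efficient.

The error bound is deterministic. It therefore suffices to prove it for one fixed triple $(\pi,C_0,C_1)$. To obtain the simultaneous statement, choose a triple that maximizes $J(\pi)$ minus the bound to within $N_1^{-1/2}$, and enlarge $c$.

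We may assume $n/C_1\ge\beta^2$, since otherwise the bound exceeds $1/(1-\gamma)$.

**The good event.** Call a vector $u\in\mathbb R^{2n}$ *accurate* if

$$
\sup_{V\in\mathcal V}\big|u\langle V\rangle-u[\bar PV]\big|\le\beta\|u\|.
$$

A *possible proposal* is a vector that the outer or inner learner would compute from some value of $m$ and some descriptions, whether or not these occur in the run.

- A possible outer proposal is determined by $m$, one description and the points $x_i$.
- A possible inner proposal is determined by $m$, two descriptions, the points $x_i$, $\mathcal D_0$ and $(z_i)_{i\in B_1}$. It is supported on $B_2$.

There are at most $Q=n\,(T|\mathcal G|^{\log_2T})^2$ possible proposals of each kind.

Call an event *rare* if its probability, under the stated conditioning, is at most $2e^{-\beta^2/8}$. Lemmas B.3–B.5 exclude $O(n|\mathcal G|^2Q)$ rare events. The logarithm of this number is $O(\log N_1\cdot\log(2|\mathcal G|))$, so for large $c_1$ their union has probability at most $\delta/2$. Lemma B.1 fails with probability at most $\delta/2$. We assume from now on that none of these failures occurs.

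Let $m$ be the power of two in $(n/(4C_1),\,n/(2C_1)]$. Let $\Lambda$ be the largest value recorded for this $m$, and put

$$
\varepsilon=\frac{(\beta+\sqrt n\,\epsilon_0)\log N_1}{\sqrt m}.
$$

Each of $\zeta$, $\epsilon_0$ and $\beta/\sqrt m$ is at most $\varepsilon$. By Lemma B.3, all proposals are accurate and the error term in Lemma 4.2 is $O(\varepsilon)$. Let $v^\circ$ and $w^\circ$ be the vectors given by Lemma B.4.

**The inner learner.** Fix an outer round $k$. Let $w$ be an inner proposal and $V_p$ its reply. Since $w$ is accurate,

$$
\begin{aligned}
L(v_k,w)+w[\bar PV_p]&\le\ell(v_k,w,p)+w\langle V_p\rangle+\varepsilon\\
&=\ell(w,w,p)+v_k\langle V_p\rangle+\varepsilon\\
&\le\Lambda+v_k\langle V_p\rangle+\varepsilon.
\end{aligned}
$$

Averaging over the inner rounds and applying Lemma 4.2 gives

$$
\max_{w\in\mathcal W_2^m}\big\{L(v_k,w)+w[\bar PK_k]\big\}\le\Lambda+v_k\langle K_k\rangle+O(\varepsilon).
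$$

By Lemma B.3, $|w[\hat PK_k-\bar PK_k]|=O(\varepsilon)$ for all $w\in\mathcal W_2^m$. The saddle-point property of $p_k$ therefore yields

$$
\ell(v_k,w^\circ,p_k)+w^\circ[\bar PK_k]\le\Lambda+v_k\langle K_k\rangle+O(\varepsilon).
$$

Expanding $\ell$ and using the accuracy of $v_k$, we obtain

$$
v_k\big[\bar P(V_{p_k}-K_k)\big]+w^\circ\big[\bar PK_k-\gamma g_{p_k}\big]+b(p_k)\le\Lambda+O(\varepsilon).\tag{2}
$$

**The outer learner.** Average (2) over $k$. The outer replies are $(1+V_{p_k}-K_k)/2$, and all weight vectors sum to one. Lemma 4.2 therefore lets us replace $v_k$ by $v^\circ$ in the average, at cost $O(\varepsilon)$.

By Lemma B.4 and Assumption 3.1, we may then replace both $v^\circ[\cdot]$ and $w^\circ[\cdot]$ by $\mathbb E_{d^\pi}$, again at cost $O(\varepsilon)$. The terms in $K_k$ cancel, leaving

$$
\frac1T\sum_k\Big(\mathbb E_{d^\pi}\big[\bar PV_{p_k}-\gamma g_{p_k}\big]+b(p_k)\Big)\le\Lambda+O(\varepsilon).\tag{3}
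$$

The flow equation states that the state marginal of $d^\pi$ equals $d^\pi\bar P$. Hence, for every critic $p$,

$$
\mathbb E_{d^\pi}\bar PV_p=\mathbb E_{d^\pi}V_p\ge\mathbb E_{d^\pi}q_p=(1-\gamma)\mathbb E_{d^\pi}\rho_p+\gamma\,\mathbb E_{d^\pi}g_p.
$$

Each summand in (3) is thus at least $(1-\gamma)\mathbb E_{d^\pi}\rho_{p_k}+b(p_k)$. By Lemma B.1, this is at least $(1-\gamma)(\mathbb E_{d^\pi}r-\varepsilon_r)$, where $\varepsilon_r=\sqrt{10\alpha C_0/N_0}$. Therefore

$$
\Lambda\ge(1-\gamma)^2J(\pi)-(1-\gamma)\varepsilon_r-O(\varepsilon).
$$

**Selection.** The value recorded for a pair $(m',w)$ exceeds $L(w,w)$ by at most $\zeta\le\beta/\sqrt{m'}$. Lemma B.5 and the selection rule give

$$
(1-\gamma)^2J(\hat\pi)\ge\Lambda-50\beta/\sqrt m-8\epsilon_0.
$$

Combining the last two displays,

$$
J(\pi)-J(\hat\pi)\le\frac{\varepsilon_r}{1-\gamma}+\frac{O(\varepsilon)}{(1-\gamma)^2}.
$$

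Substituting $m>n/(4C_1)$ proves the theorem. ∎

## Appendix B. Additional Lemmas and Missing Proofs

### B.1 Statistical Lemmas

**Lemma B.1 (Rewards).** With probability at least $1-\delta/2$, we have $D(r)\le1$, and every critic $p$ satisfies

$$
\mathbb E_{d^\pi}[r-\rho_p]\le\varepsilon_r+b(p),\qquad\varepsilon_r=\sqrt{10\alpha C_0/N_0}.
$$

*Proof.* Write $\|f\|_0^2=\sum_{x\in\mathcal D_0}f(x)^2$. For a fixed $\rho$, each of the inequalities

$$
\sum_{(x,y)\in\mathcal D_0}(\rho-r)(x)\,(y-r(x))\le\sqrt{\alpha/8}\,\|\rho-r\|_0,
\qquad
N_0\,\mathbb E_{\mu_0}(\rho-r)^2\le2\|\rho-r\|_0^2+2\alpha
$$

fails with probability at most $e^{-\alpha/4}=\delta/(4|\mathcal R|)$. The first bound is Hoeffding's inequality, and the second is the multiplicative Chernoff bound. Assume both hold for all $\rho$.

Comparing the losses of $\hat r$ and $r$ gives $\|\hat r-r\|_0^2\le\sqrt{\alpha/2}\,\|\hat r-r\|_0+1$. Hence $\|\hat r-r\|_0^2\le\alpha/2+2\le\alpha$, which is $D(r)\le1$.

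The second inequality now gives $N_0\mathbb E_{\mu_0}(\rho-r)^2\le4\alpha D(\rho)+6\alpha$. By coverage, Jensen's inequality and $\mathbb E_pD\le1+b(p)$,

$$
\mathbb E_{d^\pi}[r-\rho_p]\le\varepsilon_r\sqrt{1+b(p)}.
$$

If $\varepsilon_r\le1$, the right side is at most $\varepsilon_r+b(p)$. If $\varepsilon_r>1$, the claim is trivial. ∎

**Lemma B.2 (A fixed vector is accurate).** Condition on the points $x_i$ and fix $u\in\mathbb R^{2n}$. The event that $u$ is not accurate is rare.

*Proof.* Assume $\|u\|=1$. The error $u\langle V\rangle-u[\bar PV]$ is linear in $V$ and vanishes on constants, so it suffices to consider the functions $V_p$. By symmetrization, the expected supremum of its absolute value is at most

$$
2\,\mathbb E\sup_p\Big|\sum_i\sigma_iu_iV_p(z_i)\Big|,
$$

where the $\sigma_i$ are independent random signs. Given the $z_i$, this process is sub-Gaussian for the metric

$$
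\mathsf d(p,p')^2=\sum_iu_i^2\big(V_p(z_i)-V_{p'}(z_i)\big)^2\le1.
$$

We bound its entropy by Maurey's sampling argument. Let $p'$ be the empirical distribution of $k$ draws from $p$. Each difference $q_{p'}(s,a)-q_p(s,a)$ is sub-Gaussian with variance proxy $1/(4k)$. Since $|V_{p'}-V_p|\le\max_a|q_{p'}-q_p|$,

$$
\mathbb E\,\mathsf d(p,p')^2=O\big(\log(2|\mathcal A|)/k\big).
$$

There are at most $(|\mathcal R||\mathcal G|)^k$ such $p'$. The log-covering number at scale $\xi\le1$ is therefore $O(\iota/\xi^2)$.

Apply Dudley's chaining bound down to scale $N_1^{-1/2}$. By Cauchy–Schwarz, the remainder at that scale is at most $1$. The expected supremum is thus $O(\sqrt\iota\log N_1)$, which is at most $\beta/2$ for large $c_1$.

Changing $z_i$ changes the supremum by at most $|u_i|$. By McDiarmid's inequality, the supremum exceeds $\beta$ with probability at most $e^{-\beta^2/2}$. ∎

**Lemma B.3 (Proposals and regressions).** Outside $2Q+|\mathcal G|^2$ rare events, every possible proposal is accurate, and

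$$
\|\hat PV-\bar PV\|\le5(\beta+\sqrt n\,\epsilon_0)\qquad\text{for all }V\in\mathcal V.
$$

*Proof.* Apply Lemma B.2 to every possible outer proposal, and to every vector $(g(x_i)-g'(x_i))_i$ with $g,g'\in\mathcal G$. For inner proposals, condition also on $\mathcal D_0$ and $(z_i)_{i\in B_1}$. The proposals are then fixed, and the law of $(z_i)_{i\in B_2}$ is unchanged, so Lemma B.2 applies again.

Given $V\in\mathcal V$, choose $g\in\mathcal G$ within $\epsilon_0$ of $\bar PV$, and put $f=\hat PV-g$. Comparing the losses of $\hat PV$ and $g$,

$$
\|f\|^2\le2\sum_if(x_i)\big(V(z_i)-g(x_i)\big)+1\le2\|f\|\big(\beta+\sqrt{2n}\,\epsilon_0\big)+1.
$$

Hence $\|\hat PV-\bar PV\|\le2\beta+1+3\sqrt{2n}\,\epsilon_0$, which gives the claim. ∎

**Lemma B.4 (Weights for the comparator).** Suppose $n/C_1\ge\beta^2$ and $m\le n/(2C_1)$. Outside $O(|\mathcal G|)$ rare events, there are $v^\circ\in\mathcal W_1^m$ and $w^\circ\in\mathcal W_2^m$ such that $v^\circ[g]$ and $w^\circ[g]$ are within $\beta/\sqrt m$ of $\mathbb E_{d^\pi}g$ for all $g\in\mathcal G$.

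*Proof.* Accept each $x_i$ independently with probability $\nu(x_i)/(C_1\mu_1(x_i))$. In each half, the number accepted is binomial with mean $n/C_1$, so accepting fewer than $m$ is rare. Given the accepted indices, the accepted points are independent draws from $\nu$. Put uniform weight on the first $m$ of them and apply Hoeffding's inequality. ∎

**Lemma B.5 (The policy attains the pessimistic value).** Suppose $D(r)\le1$. Outside $O(n|\mathcal G|Q)$ rare events, every possible inner proposal $w$, with its parameter $m$, satisfies

$$
(1-\gamma)^2J(\pi_{m,w})\ge L(w,w)-45\beta/\sqrt m-8\epsilon_0.
$$

*Proof.* Condition on $\mathcal D_0$, the points $x_i$ and $(z_i)_{i\in B_1}$, and fix $(m,w)$. A critic supported on $\rho=\hat r$ shows that $L(w,w)\le1$, so we may assume $m\ge\beta^2$.

*Step 1: the kept indices represent $w$.* We have $\mathbb EM=m$, so the event $M<m/2$ is rare. For each $g\in\mathcal G$, the sum

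$$
\sum_{i\in B_2}\mathbf 1\{U_i\le mw_i\}\big(g(x_i)-w[g]\big)
$$

has mean zero and variance at most $m$. By Bernstein's inequality, it rarely exceeds $\beta\sqrt m$ in absolute value. The mean of $g$ over the kept indices is then within $2\beta/\sqrt m$ of $w[g]$.

Let $u_t$ be uniform on $i_1,\dots,i_t$, and let $u_t'$ be uniform on $i_t,\dots,i_M$. Hoeffding's inequality for sampling without replacement applies to both. Outside rare events, $u_t[g]$ and $u_t'[g]$ are within $\beta/\sqrt t$ and $\beta/\sqrt{M-t+1}$, respectively, of the mean over the kept indices. Put

$$
e_t=\beta\Big(\frac1{\sqrt t}+\frac1{\sqrt{M-t+1}}+\frac1{\sqrt m}\Big)+\epsilon_0,
\qquad\text{so that}\qquad
\frac1M\sum_te_t\le\frac{7\beta}{\sqrt m}+\epsilon_0.
$$

By Assumption 3.1, for **every** $V:\mathcal S\to[0,1]$, including those that depend on the data,

$$
\big|(u_t-w)[\bar PV]\big|\le2e_t,\qquad\big|(u_t'-w)[\bar PV]\big|\le2e_t.\tag{4}
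$$

*Step 2: each prefix policy is good on its own prefix.* The vectors $w$ and $u_t$ are independent of $(z_i)_{i\in B_2}$. By Lemma B.2, they are accurate outside rare events. Together with (4), this gives $|(u_t-w)\langle V_p\rangle|\le3e_t$ for all $p$. Hence $L(u_t,w)\ge L(w,w)-3e_t$.

Fix $g\in\mathcal G$ and let $q=(1-\gamma)r+\gamma g$. The critic concentrated on $(r,g)$ has $b=0$. By (1) and $\zeta\le e_t$,

$$
u_t\big\langle q(\cdot,\pi_{Z_t})\big\rangle-\gamma\,w[g]\ge L(w,w)-4e_t.\tag{5}
$$

*Step 3: two martingales.* Condition also on the set of kept indices. Define

$$
\pi_t(\cdot|s)=\pi_{Z_{t-1}+s}(\cdot|s),\qquad X_t=q(z_{i_t},\pi_t)=q(z_{i_t},\pi_{Z_t}).
$$

First reveal the pairs $(i_1,z_{i_1}),(i_2,z_{i_2}),\dots$ in order. The first $t-1$ pairs determine $\pi_t$. The index $i_t$ is uniform among those remaining, and $z_{i_t}\sim\bar P(\cdot|x_{i_t})$. The conditional mean of $X_t$ is therefore $u_t'[\bar Pq(\cdot,\pi_t)]$.

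Next reveal all the $z_i$ at the start, and then $i_M,i_{M-1},\dots$ in reverse order. Just before $i_t$ is revealed, the multiset $Z_t$ is known, and $i_t$ is uniform on the $t$ remaining indices. The conditional mean of $X_t$ is therefore $u_t\langle q(\cdot,\pi_{Z_t})\rangle$.

In both filtrations, $X_t\in[0,1]$ is known as soon as step $t$ is revealed. By Azuma's inequality, outside two rare events, each of the two averages of conditional means is within $\beta/\sqrt M$ of $\frac1M\sum_tX_t$. Thus

$$
\frac1M\sum_tu_t'\big[\bar Pq(\cdot,\pi_t)\big]\ge\frac1M\sum_tu_t\big\langle q(\cdot,\pi_{Z_t})\big\rangle-\frac{3\beta}{\sqrt m}.
$$

Apply (4) on the left and (5) on the right. Since $\pi_{m,w}$ is the average of the $\pi_t$, we obtain, for all $g\in\mathcal G$ simultaneously,

$$
w\big[\bar Pq(\cdot,\pi_{m,w})-\gamma g\big]\ge L(w,w)-45\beta/\sqrt m-6\epsilon_0.\tag{6}
$$

*Step 4: insert the true value function.* Let $V=(1-\gamma)V^{\pi_{m,w}}$, which takes values in $[0,1]$. Choose $g\in\mathcal G$ within $\epsilon_0$ of $PV$. The Bellman equation gives $\|q(\cdot,\pi_{m,w})-V\|_\infty\le\epsilon_0$. Moreover, at every $x$,

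$$
\bar PV(x)-\gamma PV(x)=(1-\gamma)\mathbb E_{d_0}V=(1-\gamma)^2J(\pi_{m,w}).
$$

The left side of (6) is therefore at most $(1-\gamma)^2J(\pi_{m,w})+2\epsilon_0$. ∎

### B.2 Optimization Lemmas

**Proof of Lemma 4.1.** Let $y=(w,\pi,\eta)$, where $w\in\mathcal W$, $\pi$ is a policy on the support of $u$, and $\eta\in[0,1]$. Define

$$
\Gamma(y,p)=t\Big(u\langle q_p(\cdot,\pi)\rangle-\gamma\,w[g_p]+\eta\big(\mathbb E_pD(\rho)-1\big)\Big)+h(w).
$$

This function is concave in $y$ and affine in $p$. It satisfies $\max_{\pi,\eta}\Gamma=t\ell+h$ and $\Gamma\le t\ell^\pi+h$. The domain of $y$ is a product of simplices, a capped simplex or a point, and an interval, so Euclidean projection onto it is efficient. Its diameter and the gradients of $\Gamma$ in $y$ are polynomially bounded.

For fixed $y$, the minimum over $p$ is attained at a single pair $(\rho,g)$. The problem separates into

$$
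\min_{\rho\in\mathcal R}\ \sum_ja_j\rho(\tilde x_j)+t\eta D(\rho)
\qquad\text{and}\qquad
\min_{g\in\mathcal G}\ \sum_ja_j'g(\tilde x_j),
$$

with at most $n(|\mathcal A|+1)$ points $\tilde x_j$. The term $t\eta D(\rho)$ is already a weighted square loss. For the linear terms, use the identity

$$
\omega\Big(f(x)+\frac a{2\omega}\Big)^2=af(x)+\omega f(x)^2+\frac{a^2}{4\omega},
\qquad\omega=\frac\zeta{4n(|\mathcal A|+1)}.
$$

The extra quadratic terms total at most $\zeta/4$, and the oracle's error is $1/N_1\le\zeta/4$. To make the two errors together at most $\zeta/4$ per call, apply this construction to twice the objective. Two oracle calls then give a $\zeta/2$-best response.

Run projected online gradient ascent in $y$ against these responses. Its average regret after $R$ rounds is $O(\text{diameter}\cdot\text{gradient bound}/\sqrt R)$ (Zinkevich, 2003), which is at most $\zeta/2$ for a polynomial $R$. Let $\bar y$ and $\bar p$ be the averages of the iterates $y_j$ and responses $p_j$. For every $y$,

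$$
\Gamma(y,\bar p)\le\frac1R\sum_j\Gamma(y_j,p_j)+\frac\zeta2\le\min_p\frac1R\sum_j\Gamma(y_j,p)+\zeta\le\min_p\Gamma(\bar y,p)+\zeta.
$$

Maximizing over $y$ gives (1). ∎

**Proof of Lemma 4.2.** Let $\Phi_t(\theta)=\max_{w\in\mathcal W_j^m}\Psi_t(w;\theta)$ and $f_t=\bar PV_t$. The restriction of $f_t$ to $B_j$ has norm at most $\sqrt n$. For the analysis, define $\theta_T=\sum_{t\le T}f_t$.

Let $w^*$ be the exact maximizer of $\Psi_t(\cdot;\theta_{t-1})$. By $\lambda$-strong concavity, $\|w_t-w^*\|^2\le2\zeta/\lambda$, and

$$
\begin{aligned}
\Phi_t(\theta_{t-1}+f_t)&\le\Phi_t(\theta_{t-1})+w^*[f_t]+\frac n{2\lambda}\\
&\le\Psi_t(w_t;\theta_{t-1})+w_t[f_t]+\zeta+\sqrt{\frac{2n\zeta}\lambda}+\frac n{2\lambda}\\
&\le\Phi_{t-1}(\theta_{t-1})+F(w_t)+w_t[f_t]+3\zeta.
\end{aligned}
$$

Each $\Phi_t$ is $m^{-1/2}$-Lipschitz in $\theta$, and $\Phi_0(0)\le0$. Summing over $t$ gives

$$
\Phi_T(\theta_T)\le\sum_t\big(F(w_t)+w_t[f_t]\big)+3T\zeta+\frac1{\sqrt m}\sum_t\|\theta_t-\theta_{t-1}-f_t\|.\tag{7}
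$$

The difference $\theta_t-\sum_{\tau\le t}f_\tau$ is the sum of $|I|(\hat PV_I-\bar PV_I)$ over the blocks $I$ currently in use. At time $T$, no block is in use. A block enters the decomposition at most once and leaves it at most once, so it contributes at most $2|I|\kappa$ to the last sum in (7).

Blocks of equal length are disjoint, and there are $\log_2T$ possible lengths. That sum is therefore at most $2T\kappa\log_2T$.

Finally, for every $w\in\mathcal W_j^m$,

$$
\Phi_T(\theta_T)\ge\sum_t\big(F(w)+w[f_t]\big)-\frac\lambda2.
$$

Since $\lambda\le T\zeta$, dividing (7) by $T$ completes the proof. ∎
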